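\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mf}{\mathsf{f}}
\newcommand{\mg}{\mathsf{g}}
\newcommand{\mz}{\mathsf{z}}
\newcommand{\mr}{\mathsf{r}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\mw}{\mathsf{w}}

\title{Non-Gaussian Limits of Monte Carlo Dropout\\ in Wide Trained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Monte Carlo (MC) dropout, a wide neural network (NN) with fixed random weights has Gaussian outputs. Trained NNs have instead been observed to show exponential tails that persist at large width, grow with depth, and are weakest on training inputs. We prove that gradient descent can produce all three effects in the infinite-width limit, and we compute the limit laws. We consider $k\ge2$ hidden layers of width $h$, a centered ReLU-type activation, and a learning rate $h^{-\gamma}$ with $0<\gamma<1/2$. After one full-batch step, the dropout prediction at an input nearly orthogonal to the training set is Gaussian for $\gamma>1/4$. At $\gamma=1/4$ it converges to the iterate of a noisy quadratic map and has tails $\exp(-\Theta(\xi^{4/2^{k}}))$, although every hidden pre-activation is still Gaussian. At larger learning rates the hidden layers lose Gaussianity one by one, starting from the last. For nearly orthogonal training inputs, the step fits the data and the same laws hold at all later iterates up to superpolynomial times. The same trained NN remains Gaussian at its training inputs.
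\end{abstract}

\section{Introduction}

Monte Carlo (MC) dropout \citep{gal2016} estimates the uncertainty of a neural network (NN) by repeating the forward pass with random masks. The samples are commonly summarized by a mean and a variance, which is adequate if they are close to Gaussian. Building on \citet{matthews2018}, \citet{sicking2020} obtained a Gaussian limit for wide NNs with fixed random weights, and they sketched why it might survive full-batch gradient descent. Their trained networks behaved differently. Gaussian, skewed and exponentially tailed neurons coexisted in the last hidden layer, earlier layers were mostly Gaussian, and the tails were weaker on training inputs than on unseen ones. They reproduced such tails heuristically with hand-made weight correlations, and they asked for the borders of the Gaussian regime and for further classes of limit laws.

We answer these questions in a setting where the correlations are created by training itself. (i)~We determine the limit of the dropout distribution after one large gradient step, at every depth, for the output and for each hidden neuron (Sec.~\ref{sec:theory}). (ii)~We then show that the prediction stops being Gaussian at the learning rate $h^{-1/4}$, where $h$ is the width, and we find the exact tail exponents beyond this border (Sec.~\ref{sec:tails}). (iii)~For nearly orthogonal data, we prove that these are also the laws of the network trained to vanishing loss, and that this network is Gaussian at its training inputs (Sec.~\ref{sec:trained}). To our knowledge, these are the first non-Gaussian limit theorems for MC dropout in trained NNs.

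\section{Theoretical Analysis of One Large Gradient Step}\label{sec:theory}

We study a feed-forward NN with $k\ge2$ hidden layers of width $h$, no biases, and a scalar output $f^{k+1}$. For an input $x$ of unit norm,
\begin{equation}\label{eq:net}
f^1=W^1x,\qquad g^\nu=z^\nu\odot\phi(f^\nu),\qquad f^{\nu+1}=W^{\nu+1}g^\nu\qquad(\nu=1,\dots,k).
\end{equation}
Superscripts on vectors and matrices are layer indices, and $\odot$ is the entrywise product. The masks $z^\nu$ have independent Bernoulli entries with keep rate $q\in(0,1)$. The initial weights are independent, with law $\cN(0,1)$ in the first layer and $\cN(0,1/h)$ in the others. The activation $\phi$ is Lipschitz, non-decreasing, convex and not affine. It is normalized by
\[
\E\phi(G)=0,\qquad q\,\E\phi(G)^2=1,\qquad G\sim\cN(0,1).
\]
ReLU, leaky ReLU and softplus qualify after subtracting a constant and rescaling. We write $\phi'$ for the right derivative.

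The training set consists of a fixed number $B$ of unit vectors $x_s$ with labels $y_s\in\{\pm1\}$. The inputs and their dimension may depend on $h$, and their Gram matrix converges to a positive definite matrix $\Gamma_0$. All weights are trained by full-batch gradient descent on the cross-entropy loss $\sum_s\log(1+\exp(-y_sf^{k+1}(x_s)))$, with fresh masks for each example and step. The learning rate is
\[
\eta=h^{-\gamma},\qquad 0<\gamma<\tfrac12,\qquad\text{and we put}\quad\lambda=\eta\sqrt h .
\]
We call a unit vector $x$ \emph{unseen} if $\sqrt h\,\langle x,x_s\rangle$ has a finite limit $b_s$ for each $s$. This covers every input orthogonal to the training set. It is also the size of the overlap between independent uniformly distributed inputs whose dimension is proportional to $h$.

Earlier non-Gaussian results concern randomness in the weights. They rely on finite width \citep{vladimirova2019,yaida2020} or on dependent priors \citep{lee2023}. Work on wide NNs trained with dropout describes the size of the variance \citep{ziyin2022} or the training dynamics \citep{chizat2025}. We keep the trained weights fixed and ask for the full law under the masks. One step changes a hidden-to-hidden weight matrix by an amount of order $\lambda\to\infty$ in operator norm. This lies outside the kernel regime \citep{jacot2018}, on which the sketch of \citet{sicking2020} rests, and outside the feature learning limit of \citet{yang2021}. Closest in technique are the one-step analyses of two-layer NNs by \citet{ba2022} and \citet{moniri2024}, who also use centered activations. The latter show that quadratic spikes enter the feature matrix once the update exceeds the fourth root of the width. Our exponent $1/4$ comes from a balance of the same kind, which is classical in non-central limit theorems \citep{dobrushin1979}.

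To state the limit, we first describe one neuron in the first training pass by random vectors in $\R^B$. Let $\mf^\nu\sim\cN(0,\Gamma_{\nu-1})$, $\mr^\nu\sim\cN(0,\Pi_\nu)$ and a mask $\mz^\nu$ be independent, where $\Pi_k=\one\one^\top$ and
\[
\mg^\nu=\mz^\nu\odot\phi(\mf^\nu),\quad \Gamma_\nu=\E\,\mg^\nu\mg^{\nu\top},\qquad
\md^\nu=\mz^\nu\odot\phi'(\mf^\nu)\odot\mr^\nu,\quad \Pi_{\nu-1}=\E\,\md^\nu\md^{\nu\top}.
\]
Set $\Phi(u)=q\,\E\phi(u+G)$, $\chi=\Phi'(0)^2$ and $\psi(u)=\lim_{c\to\infty}\phi(cu)/c$. Three maps of $\R^B$ give the response of a layer to a small, a moderate and a large perturbation:
\begin{equation}\label{eq:maps}
Q_\nu(t)=\tfrac12\Phi''(0)\,\E\big[\mg^\nu(\md^\nu\!\cdot t)^2\big],\quad
\Psi_\nu(t)=\E\big[\mg^\nu\,\Phi(\md^\nu\!\cdot t)\big],\quad
H_\nu(t)=q\,\E\big[\mg^\nu\,\psi(\md^\nu\!\cdot t)\big].
\end{equation}
The perturbation in layer $\nu$ will have magnitude $m_\nu$, where
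\[
m_2=\eta,\qquad m_{\nu+1}=\max\{\eta,\ \lambda\min(m_\nu,m_\nu^2)\}.
\]
We have $m_\nu\to0$, $m_\nu=1$ or $m_\nu\to\infty$ according to whether $\gamma$ is larger than, equal to or smaller than
\[
\gamma_\nu=\frac{2^{\nu-2}-1}{2^\nu-2},\qquad (\gamma_2,\gamma_3,\gamma_4,\dots)=\big(0,\tfrac16,\tfrac3{14},\dots\big)\nearrow\tfrac14 .
\]

Next we separate the randomness frozen into the weights from that of the masks. Let $\varrho_0=1$ and $\varrho_\nu=q^2\,\E\phi(G)\phi(G')\in[0,q]$, where $G,G'$ are jointly Gaussian and standard with correlation $\varrho_{\nu-1}$. Take $o\sim\cN(0,\Gamma_k)$, $N^\nu_W,N^\nu_Z\sim\cN(0,\Gamma_\nu)$ and $G_W,G_Z\sim\cN(0,1)$, independent of each other and of the $\md^\nu$. Define
\begin{equation}\label{eq:noise}
\begin{gathered}
e_s=\frac{y_s}{1+\exp(y_so_s)},\qquad
N^\nu=\sqrt{\varrho_\nu}\,N^\nu_W+\sqrt{1-\varrho_\nu}\,N^\nu_Z,\\
\mw^\nu=\sqrt{\varrho_{\nu-1}}\,G_W+\sqrt{1-\varrho_{\nu-1}}\,G_Z .
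\end{gathered}
\end{equation}
For $\gamma\ge1/4$, start from $u^0=b$ and $t^1=0$, and iterate for $\nu=1,\dots,k$
\begin{equation}\label{eq:rec1}
u^\nu=\chi u^{\nu-1}+N^\nu+1_{\{\gamma=1/4\}}\,Q_\nu(t^\nu),\qquad t^{\nu+1}=e\odot u^\nu+\chi t^\nu .
\end{equation}
For $\gamma<1/4$, start from $t^2=e\odot(\chi b+N^1)$, and iterate for $\nu=2,\dots,k$
\begin{equation}\label{eq:rec2}
t^{\nu+1}=e\odot\begin{cases}Q_\nu(t^\nu),&\gamma>\gamma_\nu,\\ \Psi_\nu(t^\nu),&\gamma=\gamma_\nu,\\ H_\nu(t^\nu),&\gamma<\gamma_\nu.\end{cases}
\end{equation}

The \emph{dropout law} of a network quantity $Y_h$ is its law under the test masks for fixed weights. The dropout law of a limit variable $Y$ is its law under the variables with index $Z$, with all others held fixed. Both are random probability measures. We write $Y_h\rightsquigarrow Y$ if the former converges in distribution to the latter, for the weak topology, as $h\to\infty$.

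\begin{theorem}\label{thm:main}
Let $x$ be unseen. After the first gradient step, the prediction satisfies
\begin{equation}\label{eq:out}
\frac{f^{k+1}(x)}{\sqrt h\,m_{k+1}}\rightsquigarrow Y:=\one\cdot t^{k+1}.
\end{equation}
For every fixed neuron $i$ of a hidden layer $\nu\in\{2,\dots,k\}$,
\begin{equation}\label{eq:hid}
\frac{f_i^\nu(x)}{\max(1,m_\nu)}\rightsquigarrow
\begin{cases}\mw^\nu,&\gamma>\gamma_\nu,\\ \mw^\nu+\md^\nu\!\cdot t^\nu,&\gamma=\gamma_\nu,\\ \md^\nu\!\cdot t^\nu,&\gamma<\gamma_\nu.\end{cases}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It follows the overlap $K^\nu\in\R^B$ between the test activations and the training activations of layer $\nu$. Dropout makes this overlap fluctuate on the scale $h^{-1/2}$. The gradient step multiplies it by $\lambda$ and writes it into the next layer along the back-propagated vectors. Those vectors are almost orthogonal to the training activations, so the linear response of the next overlap cancels. The quadratic response does not cancel, and it has size $(\lambda h^{-1/2})^2$. It matches the fresh noise $h^{-1/2}$ exactly when $\lambda=h^{1/4}$. From there on, each layer squares the fluctuation it receives, until the fluctuation is of order one in single neurons.

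\section{Borders of the Gaussian Regime}\label{sec:tails}

Theorem~\ref{thm:main} yields the following phase diagram, which is proved in Appendix~\ref{app:tails}. Here $\Prob_Z$ refers to the dropout law.

\begin{corollary}\label{cor:tails}
The following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $\gamma>1/4$, the dropout law of $Y$ is Gaussian with positive variance.
\item[(b)] Let $\gamma\le1/4$, and assume that $\gamma>\gamma_k$ or $\Gamma_0=I$. Let $\ell\ge1$ be the number of layers $\nu\in\{2,\dots,k\}$ with $\gamma_\nu<\gamma$, and let $d=2^\ell$. Then there are $c,C>0$, depending on the frozen variables, such that for all large $\xi$
\begin{equation}\label{eq:tail}
\exp(-C\xi^{2/d})\le\Prob_Z(|Y|>\xi)\le\exp(-c\,\xi^{2/d}).
\end{equation}
\item[(c)] If $\Gamma_0=I$ and $\gamma\le\gamma_\nu$, the limit in Eq.~\eqref{eq:hid} satisfies Eq.~\eqref{eq:tail} whenever $\md^\nu\ne0$.
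\end{enumerate}
\end{corollary}

For $\Gamma_0=I$, the limit of the prediction is therefore Gaussian if and only if $\gamma>1/4$. Table~\ref{tab:phases} lists the phases for four hidden layers. The event $\md^\nu\neq0$ has probability strictly between zero and one. At $\gamma=\gamma_\nu$, Gaussian and heavy-tailed neurons thus coexist in layer $\nu$, while all earlier layers are Gaussian.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Learning rate $h^{-\gamma}$ & Order of $-\log\Prob_Z(|Y|>\xi)$ & Non-Gaussian hidden layers\\
\midrule
$1/4<\gamma<1/2$ & $\xi^2$ (Gaussian law) & none\\
$3/14<\gamma\le1/4$ & $\xi^{1/4}$ & none\\
$1/6<\gamma\le3/14$ & $\xi^{1/2}$ & 4\\
$0<\gamma\le1/6$ & $\xi$ & 3 and 4\\
\bottomrule
\end{tabular}
\caption{Phases of MC dropout at an unseen input for $k=4$ and $\Gamma_0=I$.}\label{tab:phases}
\end{table}

Two cases are particularly explicit. For $B=1$ and $\gamma<1/4$ different from all $\gamma_\nu$, the dropout law of $Y$ is that of
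\[
c\,|\beta+G_Z|^{d},\qquad \beta=\frac{\chi b+\sqrt q\,N^1_W}{\sqrt{1-q}},
\]
with a frozen $c\ne0$. As the overlap $|b|$ with the training input grows, the standardized law tends to a Gaussian. For $k=2$, $\Gamma_0=I$ and $\gamma<1/4$, expanding $Q_2$ gives, with $u=\chi b+N^1$,
\[
Y=A_1\sum_se_s^3u_s^2+A_2\Big(\sum_se_s^2u_s\Big)\Big(\sum_se_su_s\Big),
\]
where $A_2=q\,\Phi'(0)\Phi''(0)\,\E[\phi\phi'(G)]>0$ and $A_1=\frac q2\Phi''(0)\,\E[\phi\phi'^2(G)]-A_2$. The second term is a product of two Gaussian variables, which is the toy model that \citet{sicking2020} postulated.

Two features go beyond that toy model. There, as in the finite-width priors of \citet{vladimirova2019}, the index $d$ grows by one per layer. Here it doubles. Moreover, strong correlations are not needed. By Eq.~\eqref{eq:step} below, the step changes the inner product of two rows of a hidden-to-hidden matrix by $O_P(\eta^2)$. At the border $\gamma=1/4$ this is $h^{-1/2}$, the order already found between independent rows.

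\section{Closing the Loop - Networks Trained to Vanishing Loss}\label{sec:trained}

So far we have considered the first step and unseen inputs. When $\Gamma_0=I$, we can also treat the later steps and the training inputs. This case includes independent uniformly distributed inputs of growing dimension, with arbitrary labels.

\begin{theorem}\label{thm:trained}
Let $\Gamma_0=I$, and run gradient descent for $T=T(h)$ steps, where $1\le T\le\exp(h^{1/4})$.
\begin{enumerate}
\item[(a)] With probability tending to one, the training loss at every step after the first is at most $\exp(-\sqrt h/2)$.
\item[(b)] Theorem~\ref{thm:main} holds for the network after $T$ steps, with the same limits.
\item[(c)] At each training input $x_s$, the Kolmogorov distance between the dropout law of $f^{k+1}(x_s)$ and the set of Gaussian laws tends to zero in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:trained}. For $\gamma\le1/4$, a single trained network is thus Gaussian on its training inputs and has exponential or heavier tails on unseen inputs. The reason for the difference is that at a training input the overlaps have a large mean, so the maps act linearly on their fluctuations.

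\section{Discussion}

Infinite width does not make MC dropout Gaussian after gradient descent. In our setting the border is the learning rate $h^{-1/4}$, at every depth $k\ge2$. Beyond it we find the qualitative features reported by \citet{sicking2020}: tails that persist with width, accumulate with depth, appear first in late layers, and depend on the input. The results also show a limitation of neuron-wise diagnostics. For $\gamma_k<\gamma\le1/4$, every hidden neuron is asymptotically Gaussian, and yet this is the range in which the prediction has its heaviest tails.

Our analysis keeps the number of examples fixed, requires a centered convex activation, and covers more than one step only for $\Gamma_0=I$. The learning rates are large enough that pre-activations at training inputs grow with the width. In particular, we do not treat the tanh networks trained with Adam in the original experiments, and we do not claim that the same mechanism operates there. Whether many small steps on correlated data lead to the same laws is open.

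\appendix

\section{Non-Central Limit Theorem for Trained Neural Networks}\label{app:main}

We write $|\cdot|$ for the Euclidean norm and $\|v\|=|v|/\sqrt h$ for $v\in\R^h$. The $j$-th row of a matrix $A$, viewed as a vector, is $A_j$. For a possibly random $c$, the symbol $O_P(c)$ denotes $c$ times a tight sequence, and $o_P(c)$ denotes $c$ times a sequence tending to zero in probability. Errors in $\R^h$ are measured in $\|\cdot\|$. The initial weights are $W_0^\nu$, and for $\nu\ge2$ their operator norms are $O_P(1)$.

Each $\Gamma_\nu$ has unit diagonal. Conditioning on everything but the mask gives, for $1\le\nu\le k$,
\[
\Gamma_\nu\succeq(1-q)I,\qquad \Pi_{\nu-1}\succeq q(1-q)\,\E\phi'(G)^2\operatorname{diag}(\Pi_\nu).
\]
Hence $\Gamma_0,\dots,\Gamma_k$ and $\Pi_0,\dots,\Pi_{k-1}$ are positive definite.

\subsection{The First Training Pass}

Let the columns of $F^\nu,Z^\nu,X^\nu\in\R^{h\times B}$ be the pre-activations, masks and activations of the training examples in the first step, and let $X^0=(x_1,\dots,x_B)$. The vector $a=\sqrt h\,W_0^{k+1\top}$ is standard Gaussian. Back-propagation reads
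\[
R^k=a\one^\top,\qquad D^\nu=Z^\nu\odot\phi'(F^\nu)\odot R^\nu,\qquad R^{\nu-1}=W_0^{\nu\top}D^\nu\quad(\nu\ge2).
\]
The initial outputs are $o=X^{k\top}a/\sqrt h$. At finite width, $e$ denotes the vector computed from them by Eq.~\eqref{eq:noise}. The weights after the step are
\begin{equation}\label{eq:step}
W^\nu=W_0^\nu+\frac{\eta}{\sqrt h}\,D^\nu\operatorname{diag}(e)\,X^{\nu-1\top}\quad(\nu\le k),\qquad
W^{k+1}=\frac{a^\top}{\sqrt h}+\eta\,e^\top X^{k\top}.
\end{equation}
Put $\hat\Gamma_0=X^{0\top}X^0$, $\hat\Gamma_\nu=X^{\nu\top}X^\nu/h$ and $\hat\Pi_{\nu-1}=D^{\nu\top}D^\nu/h$. A \emph{test function} is a function $\omega$ that satisfies $|\omega(u)-\omega(u')|\le C(1+|u|+|u'|)^C|u-u'|$ for some $C$. Part (a) of the next lemma is the known gradient independence property \citep{yang2020}. We include a proof because we also need the rates in part (b).

\begin{lemma}\label{lem:train}
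Fix a layer $\nu\le k$ and omit its index.
\begin{enumerate}
\item[(a)] For every test function, $\frac1h\sum_j\omega(F_j,X_j,D_j,R_j)\to\E\,\omega(\mf,\mg,\md,\mr)$ in probability. If $\omega$ is a test function of an additional finite-dimensional parameter as well, the convergence is locally uniform in that parameter.
\item[(b)] Each of $X^\top\one$, $R^\top\one$, $X^\top R$, $X^\top D$ and $F^\top D$ is $O_P(\sqrt h)$.
\item[(c)] For fixed $i$, the pair $(e,D_i)$ converges in law to the independent pair $(e,\md)$ of Sec.~\ref{sec:theory}.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the earlier layers of the forward pass, the rows of $F^\nu$ are i.i.d.\ $\cN(0,\hat\Gamma_{\nu-1})$. The Gaussian expectation of a measurable, polynomially bounded function is smooth in a positive definite covariance. By Chebyshev's inequality and induction, the empirical average of any such function of $(F_j^\nu,Z_j^\nu)$ converges to its expectation under $(\mf^\nu,\mz^\nu)$. For a single example, the variance in the first layer is exactly one. The same induction therefore gives $(\hat\Gamma_\nu)_{ss}=1+O_P(h^{-1/2})$ and, since $\E\phi(G)=0$, also $X^\top\one=O_P(\sqrt h)$.

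Each column of $D$ or $R$ has the form $Ma$, where $\|M\|_{\rm op}=O_P(1)$ and $(M,X,F)$ is independent of $a$. For $v=\one$ or a column $v$ of $X$ or $F$, conditioning on everything but $a$ gives $\langle v,Ma\rangle=O_P(|v|)$. This proves (b).

We prove (a) by downward induction. For $\nu=k$, put $\Xi=R^k$. For $\nu<k$, condition on the forward pass, on $a$, and on $W_0^{\nu+2},\dots,W_0^k$. This fixes $D^{\nu+1}$ and constrains $W_0^{\nu+1}$ only through $W_0^{\nu+1}X^\nu=F^{\nu+1}$. With $P$ the projection onto the columns of $X^\nu$, we get
\[
R^\nu=X^\nu\hat\Gamma_\nu^{-1}\frac{F^{\nu+1\top}D^{\nu+1}}{h}+(I-P)\,\Xi=\Xi+X^\nu\cdot O_P(h^{-1/2}).
\]
Here the rows of $\Xi$ are conditionally i.i.d.\ $\cN(0,\hat\Pi_\nu)$, and $\hat\Pi_\nu\to\Pi_\nu$ by induction. Replacing $R^\nu$ by $\Xi$, also inside $D^\nu$, changes the average of a test function by $o_P(1)$. The summands are then conditionally independent. By Chebyshev's inequality, their average is, up to $o_P(1)$, the average of a fixed polynomially bounded function of $(F_j^\nu,Z_j^\nu)$, and the first paragraph applies. Local uniformity holds because the averages are Lipschitz in the parameter on bounded sets, with constant $O_P(1)$.

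Finally, $o$ is conditionally $\cN(0,\hat\Gamma_k)$. Permuting the neurons of layer $\nu$ preserves the law of the network and fixes $e$. So for bounded Lipschitz $\omega_1,\omega_2$ we have $\E\,\omega_1(e)\omega_2(D_i)=\E\,\omega_1(e)\frac1h\sum_j\omega_2(D_j)$, and (c) follows from (a).
\end{proof}

\subsection{Propagation through Layer $\nu$}

Let $\cT$ be the $\sigma$-field generated by all $F^\nu,Z^\nu,R^\nu$. We use Gaussian conditioning \citep{bolthausen2014,bayati2011}. The training pass reveals the products $W_0^\nu X^{\nu-1}$ in increasing order of $\nu$, then $a$, and then the products $W_0^{\nu\top}D^\nu$ in decreasing order. Each multiplier is determined by what was revealed before, and orthogonal projections of a standard Gaussian vector are independent. Hence, on an enlarged probability space, there are matrices $\tilde W^2,\dots,\tilde W^k$ with i.i.d.\ $\cN(0,1/h)$ entries, independent of each other and of $(\cT,W_0^1)$, such that
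\[
(I-P_{D^\nu})\,W_0^\nu\,(I-P_{X^{\nu-1}})=(I-P_{D^\nu})\,\tilde W^\nu\,(I-P_{X^{\nu-1}}).
\]
Here $P_A$ projects onto the columns of $A$.

Now run a test pass at an input $x$ with the weights of Eq.~\eqref{eq:step}. Define the overlaps
\[
K^0=X^{0\top}x,\qquad K^\nu=X^{\nu\top}g^\nu/h,\qquad J^\nu=R^{\nu\top}g^\nu/h,\qquad \kappa^\nu=\hat\Gamma_{\nu-1}^{-1}K^{\nu-1}.
\]
For $2\le\nu\le k$, put $w^\nu=\tilde W^\nu(g^{\nu-1}-X^{\nu-1}\kappa^\nu)$. Splitting $W_0^\nu$ along the two projections gives the exact identity
\begin{gather}
f^\nu=F^\nu\kappa^\nu+D^\nu\theta^\nu+w^\nu,\label{eq:dec}\\
\theta^\nu=\lambda\,e\odot K^{\nu-1}+\hat\Pi_{\nu-1}^{-1}\Big(J^{\nu-1}-\tfrac1hR^{\nu-1\top}X^{\nu-1}\kappa^\nu-\tfrac1hD^{\nu\top}w^\nu\Big).\notag
\end{gather}
The quantities $\kappa^\nu$, $J^{\nu-1}$, $\|w^\nu\|$ and $w_i^\nu$ are all $O_P(\|g^{\nu-1}\|)$. By Lemma~\ref{lem:train}(b) and the independence of $\tilde W^\nu$,
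\begin{equation}\label{eq:theta}
\theta^\nu=\lambda\,e\odot K^{\nu-1}+\hat\Pi_{\nu-1}^{-1}J^{\nu-1}+O_P\big(h^{-1/2}\|g^{\nu-1}\|\big).
\end{equation}
Eq.~\eqref{eq:dec} also holds for $\nu=1$, with $\theta^1=\eta h^{-1/2}e\odot K^0$ and with $w^1=W_0^1(x-X^0\kappa^1)$, which is independent of $\cT$. The output is
\begin{equation}\label{eq:output}
f^{k+1}/\sqrt h=\lambda\,e\cdot K^k+J_1^k .
\end{equation}

To access the dropout law we run a fixed number $n$ of test passes, called \emph{replicas}, with the same weights and independent masks. We mostly suppress the replica index $\alpha$. Let $\cF_0=\cT$, and let $\cF_\nu$ be generated by $\cT$, $w^1$, $\tilde W^2,\dots,\tilde W^\nu$ and the test masks up to layer $\nu$. Given $\cF_{\nu-1}$, the vectors $(w_{j,\alpha}^\nu)_{\alpha\le n}$ are i.i.d.\ in $j$ and centered Gaussian. Call their covariance $V^\nu$. For $\nu\ge2$,
\[
V^\nu_{\alpha\beta}=\tfrac1h\langle g_\alpha^{\nu-1},g_\beta^{\nu-1}\rangle-K^{\nu-1}_\alpha\cdot\hat\Gamma_{\nu-1}^{-1}K^{\nu-1}_\beta .
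\]
Let $C_\nu\in\R^{n\times n}$ have diagonal entries $1$ and off-diagonal entries $\varrho_\nu$. We call layer $\nu$ \emph{regular} if $K^{\nu-1}\to0$ and $V^\nu\to C_{\nu-1}$ in probability. For an unseen input, layer $1$ is regular.

Since $\theta^\nu$ depends slightly on $w^\nu$, we need a uniform estimate.

\begin{lemma}\label{lem:unif}
Let $\varphi$ be $L$-Lipschitz, let $c_j\in\R$ and $p_j\in\R^m$ be deterministic, and let the pairs $(z_j,w_j)\in\{0,1\}\times\R$ be independent. Put $U(t)=\frac1h\sum_jc_jz_j\big(\varphi(w_j+p_j\cdot t)-\varphi(w_j)\big)$. Then
\[
\E\sup_{|t|\le\rho}|U(t)-\E U(t)|\le\frac{4L\rho}{\sqrt h}\Big(\frac1h\sum_jc_j^2|p_j|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Symmetrize with independent signs $\epsilon_j$, at the cost of a factor $2$. Given $(z_j,w_j)$, the $j$-th summand is an $L$-Lipschitz function of $c_jp_j\cdot t$ that vanishes at zero. By the contraction inequality \citep[Theorem~4.12]{ledoux1991}, such functions can be removed from the expected supremum of a Rademacher sum at the cost of a factor $2L$. This leaves $4L\rho\,\E|\frac1h\sum_j\epsilon_jc_jp_j|$, and the Cauchy--Schwarz inequality concludes.
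\end{proof}

\begin{lemma}\label{lem:layer}
Let layer $\nu\le k$ be regular.
\begin{enumerate}
\item[(a)] If $\theta^\nu=O_P(1)$, then $K^\nu=\Psi_\nu(\theta^\nu)+o_P(1)$.
\item[(b)] If $\theta^\nu=o_P(1)$, then
\begin{align}
K^\nu&=h^{-1/2}N_h^\nu+\chi K^{\nu-1}+Q_\nu(\theta^\nu)+o_P\big(h^{-1/2}+|K^{\nu-1}|+|\theta^\nu|^2\big),\label{eq:K}\\
J^\nu&=\chi\,\Pi_\nu\theta^\nu+O_P\big(h^{-1/2}+|K^{\nu-1}|\big)+o_P(|\theta^\nu|).\label{eq:J}
\end{align}
The conditional law of $(N^\nu_{h,\alpha})_{\alpha\le n}$ given $\cF_{\nu-1}$ converges in probability to $\cN(0,C_\nu\otimes\Gamma_\nu)$. If $\nu<k$, then layer $\nu+1$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the layer index. Fix a replica, and put $v=V_{\alpha\alpha}$, so that $v\to1$. Let $\Phi_v(u)=q\,\E\phi(u+\sqrt vG)$. For $v$ near $1$, the first three derivatives of $\Phi_v$ are uniformly bounded and depend continuously on $v$. Define
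\[
\Delta_j=F_j\cdot\kappa+D_j\cdot\theta,\qquad N_h=h^{-1/2}\sum_jX_j\big(z_j\phi(w_j)-\Phi_v(0)\big).
\]
By Eq.~\eqref{eq:dec} we have $g_j=z_j\phi(w_j+\Delta_j)$, and so
\begin{equation}\label{eq:split}
K^\nu=h^{-1/2}N_h+\frac1h\sum_jX_j\Phi_v(\Delta_j)+\mathcal E .
\end{equation}
Given $\cF_{\nu-1}$, the $s$-th entry of $\mathcal E$ is the centered process of Lemma~\ref{lem:unif} with $c_j=X_{js}$ and $p_j=(F_j,D_j)$, evaluated at $t=(\kappa,\theta)$. Therefore $\mathcal E=O_P(h^{-1/2})$ in case (a). In case (b) we can take $\rho\to0$ slowly, which gives $\mathcal E=o_P(h^{-1/2})$.

Given $\cF_{\nu-1}$, the vector $(N_{h,\alpha})_\alpha$ is a sum of independent centered terms, and its covariance tends to $C_\nu\otimes\Gamma_\nu$. Lyapunov's condition holds because $\frac1h\sum_j|X_j|^4=O_P(1)$. This proves the statement about $N_h$. Part (a) now follows from Eq.~\eqref{eq:split} and Lemma~\ref{lem:train}(a).

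For (b), expand $\Phi_v(\Delta_j)$ to second order in Eq.~\eqref{eq:split}, and use Lemma~\ref{lem:train} on each term.
\begin{itemize}
\item The constant term is $\Phi_v(0)X^\top\one/h=o_P(h^{-1/2})$, since $\Phi_v(0)\to\Phi(0)=0$.
\item The term linear in $\theta$ is $\Phi_v'(0)X^\top D\theta/h=o_P(h^{-1/2})$.
\item The term linear in $\kappa$ is $\Phi'_v(0)X^\top F\kappa/h$. Gaussian integration by parts gives $\E\,\mg\mf^\top=\Phi'(0)\Gamma_{\nu-1}$, so this term equals $\chi K^{\nu-1}+o_P(|K^{\nu-1}|)$.
\item The quadratic term is $Q_\nu(\theta)+o_P(|\theta|^2)+O_P(|\kappa||\theta|+|\kappa|^2)$.
\item The remainder is $O_P(|\kappa|^3+|\theta|^3)$.
\end{itemize}
Summing these gives Eq.~\eqref{eq:K}.

The decomposition \eqref{eq:split} also holds for $J^\nu$, with $R_j$ in place of $X_j$. Its centered sum and its constant term are $O_P(h^{-1/2})$. A first-order expansion and the identity $\E\,\mr\md^\top=\Phi'(0)\Pi_\nu$ give Eq.~\eqref{eq:J}.

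Finally, $\|g-z\odot\phi(w)\|\to0$, so the law of large numbers gives $\langle g_\alpha,g_\beta\rangle/h\to(C_\nu)_{\alpha\beta}$. Since $K^\nu\to0$ by Eq.~\eqref{eq:K}, the next layer is regular.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $u_h^\nu$ and $t_h^\nu$ be given by Eq.~\eqref{eq:rec1} or Eq.~\eqref{eq:rec2}, driven by the finite-width variables $e$ and $N_h^\nu$. We first show that, in each replica,
\begin{equation}\label{eq:claim}
\frac{\theta^\nu}{m_\nu}=t_h^\nu+o_P(1)\quad(2\le\nu\le k),\qquad
\frac{f^{k+1}}{\sqrt h\,m_{k+1}}=\one\cdot t_h^{k+1}+o_P(1).
\end{equation}
Since $x$ is unseen, we start from $\sqrt hK^0\to b$ and $\theta^1=O(\eta/h)$.

\emph{The case $\gamma\ge1/4$.} Here $m_\nu=\eta$ for all $\nu$. Suppose that layer $\nu$ is regular, that $\sqrt hK^{\nu-1}=u_h^{\nu-1}+o_P(1)$, and that $\theta^\nu/\eta=t_h^\nu+o_P(1)$. This is true for $\nu=1$. We have $\sqrt h\,Q_\nu(\theta^\nu)=h^{1/2-2\gamma}Q_\nu(\theta^\nu/\eta)$ and $h^{-1/2}=o(\eta)$. Lemma~\ref{lem:layer}(b) thus yields
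\[
\sqrt hK^\nu=u_h^\nu+o_P(1),\qquad J^\nu/\eta=\chi\Pi_\nu t_h^\nu+o_P(1).
\]
For $\nu<k$, the next layer is regular, and Eq.~\eqref{eq:theta} gives $\theta^{\nu+1}/\eta=t_h^{\nu+1}+o_P(1)$. For $\nu=k$, Eq.~\eqref{eq:output} and $\Pi_k=\one\one^\top$ give the claim for the output.

\emph{The case $\gamma<1/4$.} Now $\lambda\eta\to\infty$. It follows that $m_{\nu+1}=\lambda\min(m_\nu,m_\nu^2)$ and $m_\nu=o(m_{\nu+1})$. As long as the earlier magnitudes are at most one, $\lambda m_\nu=(\lambda\eta)^{2^{\nu-2}}$, which gives the thresholds $\gamma_\nu$.

The first layer is treated as above. This shows that layer $2$ is regular and that the following holds for $\nu=2$:
\begin{equation}\label{eq:ind}
\theta^\nu/m_\nu=t_h^\nu+o_P(1),\qquad K^{\nu-1}=O_P(m_\nu/\lambda),\qquad\|g^{\nu-1}\|=O_P(1)+o_P(m_\nu).
\end{equation}
Assume Eq.~\eqref{eq:ind} for some $\nu\le k$, and assume that layer $\nu$ is regular if $m_\nu\le1$. There are three possibilities.
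\begin{itemize}
\item If $m_\nu\to0$, then $h^{-1/2}$ and $m_\nu/\lambda$ are both $o(m_\nu^2)$. Lemma~\ref{lem:layer}(b) gives $K^\nu/m_\nu^2=Q_\nu(t_h^\nu)+o_P(1)$ and $J^\nu=O_P(m_\nu)$, and the next layer is regular.
\item If $m_\nu=1$, Lemma~\ref{lem:layer}(a) gives $K^\nu=\Psi_\nu(t_h^\nu)+o_P(1)$.
\item If $m_\nu\to\infty$, then $\|F^\nu\kappa^\nu+w^\nu\|=o_P(m_\nu)$. Since $\phi(u)-\psi(u)=o(|u|)$ at infinity,
\begin{equation}\label{eq:psi}
\sup_u\frac{|\phi(cu)/c-\psi(u)|}{1+|u|}\to0\qquad(c\to\infty).
\end{equation}
Hence $g^\nu/m_\nu=z^\nu\odot\psi(D^\nu t_h^\nu)+o_P(1)$. The vector $t_h^\nu$ is $\cF_{\nu-1}$-measurable. Averaging over $z^\nu$ and using Lemma~\ref{lem:train}(a) gives $K^\nu/m_\nu=H_\nu(t_h^\nu)+o_P(1)$.
\end{itemize}
In all three cases $\|g^\nu\|=O_P(1+m_\nu)$ and $J^\nu=O_P(m_\nu)=o_P(m_{\nu+1})$. Eq.~\eqref{eq:theta} then gives Eq.~\eqref{eq:ind} for $\nu+1$ if $\nu<k$, and Eq.~\eqref{eq:output} gives the claim for the output if $\nu=k$. This proves Eq.~\eqref{eq:claim}.

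\emph{Joint convergence of the replicas.} The pair $(e,D_i^\nu)$ is $\cT$-measurable. Each $N_h^\nu$ that enters the recursion is $\cF_\nu$-measurable, and its conditional law given $\cF_{\nu-1}$ has a deterministic limit. Successive conditioning of characteristic functions, together with Lemma~\ref{lem:train}(c), shows that these variables converge jointly to independent limits. The law $\cN(0,C_\nu\otimes\Gamma_\nu)$ is that of $n$ copies of $N^\nu$ with a common $N_W^\nu$ and independent $N_Z^\nu$. The recursions are continuous. So the $n$ normalized outputs converge jointly to $n$ copies of $Y$ that are i.i.d.\ given the frozen variables.

For a hidden neuron, Eq.~\eqref{eq:dec} reads $f_i^\nu=F_i^\nu\cdot\kappa^\nu+D_i^\nu\cdot\theta^\nu+w_i^\nu$. If $m_\nu\le1$, the layer is regular. Then the first term tends to zero, and the conditional law of $(w^\nu_{i,\alpha})_\alpha$ given $\cF_{\nu-1}$ tends to $\cN(0,C_{\nu-1})$. If $m_\nu\to\infty$, the first and third terms are $o_P(m_\nu)$. In both cases the $n$ normalized replicas converge jointly to conditionally i.i.d.\ copies of the right-hand side of Eq.~\eqref{eq:hid}.

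\emph{From replicas to dropout laws.} Let $\mu_h$ be the dropout law of one of these normalized quantities $Y_h$, and let $\mu$ be that of its claimed limit. For bounded continuous $\omega$ and every $n$,
\[
\E\Big(\int\omega\,d\mu_h\Big)^n=\E\prod_{\alpha=1}^n\omega(Y_{h,\alpha})\longrightarrow\E\Big(\int\omega\,d\mu\Big)^n .
\]
The integrals are bounded, so $\int\omega\,d\mu_h$ converges in law to $\int\omega\,d\mu$. This convergence for all such $\omega$ is equivalent to convergence in distribution of $\mu_h$ to $\mu$ \citep[Chapter~4]{kallenberg2017}. \qed

\section{Tails of the Limit Laws}\label{app:tails}

We prove Corollary~\ref{cor:tails}. For $\gamma>1/4$, the variable $Y$ is affine in $N_Z^1,\dots,N_Z^k$, and the coefficient of $N_Z^k$ is $\sqrt{1-\varrho_k}\,e\ne0$. This gives (a).

Let $\one_s$ be the $s$-th unit vector of $\R^B$. Since $\phi$ is convex and not affine, $\Phi''(0)>0$ and $\E\psi(G)>0$. The functions $\phi$, $\phi'$ and $\phi'^2$ are non-decreasing and non-constant, and $\phi(G)$ is centered. Chebyshev's association inequality therefore gives $\E[\phi\phi'(G)]>0$ and $\E[\phi\phi'^2(G)]>0$. Evaluating Eq.~\eqref{eq:maps} on a coordinate axis, we obtain
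\begin{equation}\label{eq:axis}
\begin{aligned}
Q_\nu(c\one_s)_s&=c^2\,\tfrac q2\,\Phi''(0)\,(\Pi_\nu)_{ss}\,\E[\phi\phi'^2(G)],\\
H_\nu(c\one_s)_s&=|c|\,q^2\,(\Pi_\nu)_{ss}^{1/2}\,\E\psi(G)\,\E[\phi\phi'(G)].
\end{aligned}
\end{equation}
Both are positive for $c\ne0$. If $\Gamma_0=I$, then $\Gamma_\nu=I$ for all $\nu$. In that case $\mg_r^\nu$ is centered and independent of $\md_s^\nu$ for $r\ne s$, so all other entries of $Q_\nu(c\one_s)$ and $H_\nu(c\one_s)$ vanish.

Let $\gamma\le1/4$, and fix the frozen variables. View $Y$ as a continuous function of the non-degenerate Gaussian vector $N=(N^1,\dots,N^k)$. The maps $Q_\nu$ are quadratic. The maps $\Psi_\nu$ and $H_\nu$ are Lipschitz, and $\Psi_\nu(\rho t)/\rho\to H_\nu(t)$ locally uniformly as $\rho\to\infty$ by Eq.~\eqref{eq:psi}. Induction along either recursion gives
\[
|Y(N)|\le C(1+|N|)^d,\qquad \rho^{-d}\,Y(\rho N)\to Y_\infty(N^1)\quad\text{locally uniformly}.
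\]
Here $Y_\infty(u)$ is the value of $\one\cdot t^{k+1}$ obtained from Eq.~\eqref{eq:rec2} by starting at $t^2=e\odot u$ and replacing $\Psi_\nu$ by $H_\nu$.

The growth bound gives the upper bound in Eq.~\eqref{eq:tail}. If $Y_\infty$ is not identically zero, there is a ball $\mathcal B$ such that $|Y|\ge c\rho^d$ on $\rho\mathcal B$ for all large $\rho$. The set $\rho\mathcal B$ has Gaussian measure at least $\exp(-C\rho^2)$, which gives the lower bound.

It remains to show that $Y_\infty\not\equiv0$. If $\Gamma_0=I$, take $u=\one_s$. By Eq.~\eqref{eq:axis}, every iterate is a non-zero multiple of $\one_s$. If $\gamma>\gamma_k$, only quadratic maps occur, so $Y_\infty(\one_1)$ is a polynomial in $e$. By Eq.~\eqref{eq:axis}, this polynomial is positive at $e=\one_1$. Since $e$ has a density, it is almost surely non-zero. This proves (b). Part (c) follows by the same argument applied to $\md^\nu\cdot t^\nu$, with $u=\one_s$ for an index $s$ such that $\md_s^\nu\ne0$. The term $\mw^\nu$ has degree $1<d$ and does not affect the scaling limit. \qed

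\section{On Networks Trained to Vanishing Loss}\label{app:trained}

We prove Theorem~\ref{thm:trained}, so $\Gamma_0=I$ throughout. We first study a test pass at $x=x_s$ with the weights of Eq.~\eqref{eq:step}. A hat on $f^\nu$, $g^\nu$, $K^\nu$ or $J^\nu$ denotes division by $\lambda^{\nu-1}$. Put $\phi_\nu(u)=\phi(\lambda^{\nu-1}u)/\lambda^{\nu-1}$, which has the same Lipschitz constant as $\phi$. Then $\hat g^\nu=z^\nu\odot\phi_\nu(\hat f^\nu)$, and for $2\le\nu\le k$
\begin{equation}\label{eq:hat}
\hat f^\nu=D^\nu(e\odot\hat K^{\nu-1})+\lambda^{-1}W_0^\nu\hat g^{\nu-1},\qquad
\frac{f^{k+1}}{\sqrt h\,\lambda^k}=e\cdot\hat K^k+\lambda^{-1}\hat J_1^k .
\end{equation}
In the first layer, $f^1=F^1\one_s+o_P(h^{-1/2})$, because $\theta^1=O(\eta h^{-1/2})$.

Define the $\cT$-measurable vectors
\[
v^1=q\one_s,\quad p^1=\phi(F^1\one_s),\qquad v^\nu=H_\nu(e\odot v^{\nu-1}),\quad p^\nu=\psi\big(D^\nu(e\odot v^{\nu-1})\big),
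\]
and the linear forms in the test masks
\[
L^\nu=\frac1h\sum_jX_j^\nu\,p_j^\nu\,(z_j^\nu-q).
\]
By Eq.~\eqref{eq:axis} and the remark following it, $v^\nu=c_\nu|e_s|^{\nu-1}\one_s$ with constants $c_\nu>0$. By Lemma~\ref{lem:train}, we have $qX^{\nu\top}p^\nu/h=v^\nu+o_P(1)$, and both $|e_s|$ and $\|p^\nu\|$ are bounded away from zero in probability.

\subsection{Margins and Later Steps}

Call a collection of masks \emph{good} if $|L^\nu|\le h^{-1/10}$ for all layers $\nu$ and all training inputs $x_s$. We have $\sum_j|X_j^\nu|^2(p_j^\nu)^2=O_P(h)$. By Hoeffding's inequality, with probability tending to one the weights are such that fresh masks fail to be good with probability at most $\exp(-\sqrt h)$.

Uniformly over good masks, we claim that
\begin{equation}\label{eq:good}
\hat g^\nu=z^\nu\odot p^\nu+o_P(1),\qquad \hat K^\nu=v^\nu+o_P(1).
\end{equation}
The first statement holds for $\nu=1$. It implies the second by the Cauchy--Schwarz inequality and goodness. Both together imply the first for $\nu+1$ by Eqs.~\eqref{eq:hat} and~\eqref{eq:psi}, since $\lambda^{-1}\|W_0^{\nu+1}\|_{\rm op}\to0$. The sign of $e_s$ is $y_s$. So with probability tending to one, all good masks and all $s$ satisfy
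\[
y_sf^{k+1}(x_s)=\sqrt h\,\lambda^k\big(c_k|e_s|^k+o_P(1)\big)\ge\sqrt h .
\]
The masks of steps $2,\dots,T$ are independent of the first step. As $T\exp(-\sqrt h)\to0$, they are all good with probability tending to one.

Consider the weights within Euclidean distance one of those in Eq.~\eqref{eq:step}. There, $\|W^\nu\|_{\rm op}=O_P(\lambda)$ for $\nu\ge2$, and $|W^1x|=O_P(\sqrt h)$ at each of the finitely many inputs under study. Hence, with probability tending to one and for all masks, the pre-activations and the output are $h^C$-Lipschitz in the weights, and the back-propagated gradient of the output has norm at most $h^C$.

As long as the weights stay within distance $\exp(-\sqrt h/2)$ of those in Eq.~\eqref{eq:step}, all training margins therefore exceed $\sqrt h-1$. A step then moves the weights by at most $Bh^C\exp(1-\sqrt h)$. The sum of $T$ such moves is less than $\exp(-\sqrt h/2)$ for large $h$, so by induction the weights never leave this ball. The margin bound gives (a). All pre-activations and outputs differ from those after the first step by at most $h^C\exp(-\sqrt h/2)$, uniformly in the masks. This proves (b) and reduces (c) to the case $T=1$.

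\subsection{Central Limit Theorem at Training Inputs}

We compare layer $\nu$ with a decoupled layer
\[
\tilde f^\nu=\mu^\nu+\sigma_\nu\zeta^\nu,\qquad\tilde g^\nu=z^\nu\odot\phi_\nu(\tilde f^\nu),\qquad\bar K^\nu=\E\big[X^{\nu\top}\tilde g^\nu/h\,\big|\,\cT\big].
\]
Here $\zeta^\nu$ is a standard Gaussian vector independent of $\cF_{\nu-1}$ and $z^\nu$. The vector $\mu^\nu$ is a linear combination of the columns of $F^\nu$ and $D^\nu$. Its coefficients and $\sigma_\nu$ are $\cT$-measurable and $O_P(1)$.

\begin{lemma}\label{lem:lin}
The decoupled layers can be chosen such that $\hat g^\nu=\tilde g^\nu+O_P(h^{-1/2})$ and
\[
\hat K^\nu-\bar K^\nu=A^\nu(\hat K^{\nu-1}-\bar K^{\nu-1})+L^\nu+o_P(h^{-1/2}),
\]
where the matrices $A^\nu$ are $\cT$-measurable and $O_P(1)$. For $\nu=1$ the first term on the right is absent.
\end{lemma}

\begin{proof}
For $\nu=1$, take $\mu^1=F^1\one_s$ and $\sigma_1=0$. Assume the claim for $\nu-1$. The entries of $\tilde g^{\nu-1}$ are independent given $\cT$. By the Cauchy--Schwarz and Chebyshev inequalities, $\hat K^{\nu-1}-\bar K^{\nu-1}=O_P(h^{-1/2})$. Likewise, $\hat J^{\nu-1}$ and $\|\hat g^{\nu-1}\|^2$ lie within $O_P(h^{-1/2})$ of $\cT$-measurable quantities. So does
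\[
\hat V=\|\hat g^{\nu-1}\|^2-\hat K^{\nu-1}\cdot\hat\Gamma_{\nu-1}^{-1}\hat K^{\nu-1},
\]
and we call its approximation $\bar V$. By Eq.~\eqref{eq:good}, the first term of $\hat V$ is $q\|p^{\nu-1}\|^2+o_P(1)$, and the second is $q^2\|P_{X^{\nu-1}}p^{\nu-1}\|^2+o_P(1)$. Hence $\bar V$ is bounded away from zero in probability.

Let $\zeta^\nu$ be $w^\nu$ divided by its conditional standard deviation. Eqs.~\eqref{eq:dec} and~\eqref{eq:theta} then give
\[
W_0^\nu\hat g^{\nu-1}=\mu'+\bar V^{1/2}\zeta^\nu+O_P(h^{-1/2}),
\]
where $\mu'$ is a combination of the columns of $F^\nu$ and $D^\nu$ with $\cT$-measurable coefficients of order $O_P(1)$. Set
\[
\mu^\nu=D^\nu(e\odot\bar K^{\nu-1})+\mu'/\lambda,\qquad\sigma_\nu=\bar V^{1/2}/\lambda,\qquad\tau=e\odot(\hat K^{\nu-1}-\bar K^{\nu-1}).
\]
Since $\lambda\to\infty$, Eq.~\eqref{eq:hat} becomes $\hat f^\nu=\tilde f^\nu+D^\nu\tau+o_P(h^{-1/2})$. As $\tau=O_P(h^{-1/2})$, this proves the first claim. It also gives
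\[
\hat K^\nu=\frac1h\sum_jX^\nu_j\tilde g_j^\nu+\frac1h\sum_jX_j^\nu z_j^\nu\big(\phi_\nu(\tilde f_j^\nu+D_j^\nu\cdot\tau)-\phi_\nu(\tilde f_j^\nu)\big)+o_P(h^{-1/2}).
\]

Consider the second sum, and condition on $\cF_{\nu-1}$, which fixes $\tau$. Its standard deviation is $O_P(h^{-1/2}|\tau|)$. The function $u\mapsto\E\phi_\nu(u+\sigma_\nu G)$ has first derivative at most $\operatorname{Lip}(\phi)$ and second derivative at most $\operatorname{Lip}(\phi)/\sigma_\nu$ in absolute value. So the conditional mean is a linear function of $\tau$, with $\cT$-measurable coefficients of order $O_P(1)$, plus an error
\[
O_P(|\tau|^2/\sigma_\nu)=O_P(\lambda/h)=o_P(h^{-1/2}).
\]
This linear function defines $A^\nu$.

The first sum minus $L^\nu$ has conditional mean $\bar K^\nu$ given $\cT$. Its conditional variance is at most
\[
\frac1{h^2}\sum_j|X_j^\nu|^2\,\E\big[(\phi_\nu(\tilde f_j^\nu)-p_j^\nu)^2\,\big|\,\cT\big].
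\]
By Eq.~\eqref{eq:good}, $\bar K^{\nu-1}=v^{\nu-1}+o_P(1)$. Thus $\mu^\nu-D^\nu(e\odot v^{\nu-1})$ is a combination of columns of $F^\nu$ and $D^\nu$ with $o_P(1)$ coefficients. Together with $\sigma_\nu\to0$, Eq.~\eqref{eq:psi} and Lemma~\ref{lem:train}(a), this shows that the variance is $o_P(1/h)$, and the second claim follows.
\end{proof}

As in the proof, $\hat J^k$ is within $O_P(h^{-1/2})$ of a $\cT$-measurable vector. Inserting Lemma~\ref{lem:lin} into Eq.~\eqref{eq:hat} gives
\[
\frac{f^{k+1}(x_s)}{\lambda^k}=c_h+\sqrt h\sum_{\nu=1}^k\beta^\nu\cdot L^\nu+o_P(1),
\]
where $c_h$ and the $\beta^\nu$ are $\cT$-measurable, $\beta^\nu=O_P(1)$, and $\beta^k=e$. Given $\cT$ and the weights, the middle term is a linear form in independent masks. The fourth powers of its coefficients sum to $O_P(1/h)$. Its variance is at least the contribution of layer $k$, which is
\[
q(1-q)\,\frac1h\sum_j(e\cdot X_j^k)^2(p_j^k)^2 .
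\]
We evaluate this by Lemma~\ref{lem:train}(a). The $\mg_r^k$ with $r\neq s$ are centered and independent of $(\mg_s^k,\md_s^k)$. So the variance is at least $c\,|e_s|^{2k}\,\E[(\mg_s^k)^2\psi(\md_s^k)^2]-o_P(1)$ for a constant $c>0$, which is bounded away from zero in probability. By the Berry--Esseen theorem, the linear form is asymptotically Gaussian in Kolmogorov distance. By Markov's inequality, the $o_P(1)$ term is also negligible conditionally on $\cT$ and the weights. This proves (c). \qed

\end{document}
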